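# Failure of Analyticity and Exact Derivative Growth for Job-Switching Boundaries with Analytic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Jeon, and Ok proved that the two free boundaries of a finite-horizon job-switching problem are smooth when the switching costs are smooth. Under their structural assumptions, we determine how far this conclusion can be improved for real analytic costs. The boundary for leaving the high-income job always fails to be analytic at exactly one date, even when the costs are constant. Near that date it lies in no Gevrey class of order less than two. The supremum of its $n$th derivative there is $(2n)!\,((c+o(1))/\log n)^{2n}$, where $c$ is the volatility of optimal consumption. The other boundary is analytic, and we find the rate at which it escapes to infinity.

## 1. Introduction

A worker who can trade income for leisure by changing jobs must decide when a move is worth its cost. For two jobs and a mandatory retirement date, Yang and Jeon [12] reduced this decision to a parabolic double obstacle problem and proved that its free boundaries are smooth for constant costs. Ha, Jeon, and Ok [7] allowed the costs to vary in time. They obtained locally Lipschitz boundaries for $C^{1,1}$ costs and $C^\infty$ boundaries for $C^\infty$ costs.

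The natural next statement, that analytic costs give analytic boundaries, is false. Let $\tau$ be the time left until retirement. The boundary $\chi_0$ triggers a move to the low-income job, at cost $\psi_0$. The boundary $\chi_1$ triggers the opposite move, at cost $\psi_1$, and exists only when $\tau$ exceeds a critical value $\tau_1$. We assume the structural conditions of [7], with $\psi_0$ analytic and $\psi_1$ smooth.

We prove that $\chi_0$ is analytic before $\tau_1$ and is never analytic at $\tau_1$. After $\tau_1$, it is analytic exactly where $\psi_1$ is (Theorem 5.6). If both costs are analytic, then on every compact interval $I\subset(0,T)$ with $\tau_1$ in its interior,
$$
\|\chi_0^{(n)}\|_{L^\infty(I)}=(2n)!\left(\frac{|\theta|/\gamma_1+o(1)}{\log n}\right)^{2n}\qquad(n\to\infty). \tag{1.1}
$$
Here $\theta$ is the Sharpe ratio and $\gamma_1$ is the relative risk aversion for consumption. The constant does not depend on the costs, the wages, or the interest rate. If $\psi_1$ is only smooth, the lower bound in (1.1) still holds along a subsequence (Theorem 5.7).

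The singularity comes from the other boundary. At time $\tau_1+\delta$, that boundary lies at distance about $\gamma_1\log(1/\delta)$, and its effect on $\chi_0$ is positive but smaller than every power of $\delta$. To obtain the exact constant, we estimate this effect for complex $\delta$. The main difficulty is that $\chi_1$ has unbounded speed, which makes the usual smooth-fit equation degenerate. We replace that equation by a Robin condition adapted to the speed.

For the one-dimensional Stefan problem with analytic data, analyticity of the free boundary is classical [3]. Gevrey estimates for the one-phase Stefan problem go back to [9]. The arrival of a boundary from infinity is a form of instantaneous shrinking of supports [2]. In recent work on switching, Ha and Jeon exhibit corners in models with at least three regimes [4, 6]. In a model of costly income adjustment, they also construct a boundary that enters from infinity and establish regularity across its entry time [5]. To our knowledge, $C^\infty$ was the best regularity known in the two-job model, and no obstruction to analyticity had been identified.

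Several of our tools have earlier sources. Integral equations for the two boundaries appear in [12]. Our Robin kernel is related to the kernel used for first-passage densities in [1]. Lemma 5.2 uses the classical sideways Cauchy problem for the heat equation (see [8]). Lemma 5.5(b) adapts the Poisson-integral argument from the theory of quasianalytic classes (see [10]).

Section 2 recalls the model and the results we use from [7]. Section 3 derives an integral representation, and Section 4 constructs the boundaries in complex time. Section 5 proves the main theorems. Section 6 restates them for the optimal switching thresholds.

## 2. Model

An agent with discount rate $\beta>0$ trades in a complete market with interest rate $r>0$ and Sharpe ratio $\theta\ne0$, and retires at time $T$. Job $0$ pays $a>0$ more than job $1$ but offers less leisure. Leaving job $i$ at date $t$ costs $\psi_i(\tau)$, where $\tau=T-t$. Put
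$$
\nu=\beta-r+\frac{\theta^2}{2},\qquad \mathcal L=\frac{\theta^2}{2}\partial_{xx}+\nu\partial_x-r,\qquad U(x)=a-be^{-x/\gamma_1},\qquad \mathcal E(\tau)=a\,\frac{1-e^{-r\tau}}{r}.
$$
Here $x$ is the logarithm of the dual variable, $\gamma_1>0$, and $b>0$ measures the difference in leisure. The dual problem of [7] reduces to the following problem on $(0,T)\times\mathbb R$:
$$
\begin{cases}
\partial_\tau v-\mathcal Lv\le U&\text{where }v>-\psi_0,\\
\partial_\tau v-\mathcal Lv\ge U&\text{where }v<\psi_1,\\
-\psi_0\le v\le\psi_1,\quad v(0,\cdot)=0.
\end{cases}\tag{2.1}
$$

The next two assumptions hold throughout. The first consists of the conditions of [7], for smooth costs.

**Assumption 2.1.** The costs $\psi_0,\psi_1\in C^\infty([0,T])$ are positive, $\psi_1(T)<\mathcal E(T)$, and
$$
-\psi_0'-r\psi_0<\psi_1'+r\psi_1<a\quad\text{on }[0,T].
$$

**Assumption 2.2.** The cost $\psi_0$ is real analytic on $(0,T)$.

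Let $\tau_1\in(0,T)$ be the unique zero of $\mathcal E-\psi_1$. By a solution we mean a bounded continuous function that belongs to $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$. We use the following result, together with standard linear parabolic theory [11].

**Theorem 2.1** ([7, Lemmas 4.2, 4.3, 5.1, 5.2 and Theorem 5.7]). *Under Assumption 2.1, problem (2.1) has a unique solution. There are $\chi_0\in C^\infty((0,T))$, bounded above, and $\chi_1\in C^\infty((\tau_1,T))$ such that*
$$
\{v=-\psi_0\}=\{x\le\chi_0(\tau)\},\qquad \{v=\psi_1\}=\{\tau>\tau_1,\ x\ge\chi_1(\tau)\}.
$$
*Moreover, $\partial_xv>0$ outside these two sets.*

For a smooth function $f$ on a compact interval $I$, we measure the growth of derivatives by
$$
\mathcal G_n(f;I)=\log n\left(\frac{\|f^{(n)}\|_{L^\infty(I)}}{(2n)!}\right)^{1/(2n)}.
$$
Recall that $f$ is Gevrey of order $\alpha$ on $I$ if $\|f^{(n)}\|_{L^\infty(I)}\le C^{n+1}(n!)^\alpha$ for all $n$. If this holds with $\alpha<2$, and in particular if $f$ is analytic near $I$, then $\mathcal G_n(f;I)\to0$.

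## 3. Derivation of an Integral Representation

In this section, we transform (2.1) into an obstacle problem for the heat equation. Set
$$
\kappa=\frac{\theta^2}{2\gamma_1^2},\qquad s=\kappa(\tau-\tau_1),\qquad y=\frac{x+\nu\tau}{\gamma_1},\qquad h(s,y)=e^{r\tau}\big(\mathcal E(\tau)-v(\tau,x)\big).
$$
The new time ranges over an interval $(s_-,s_+)$ containing $0$. Define
$$
m_0(s)=e^{r\tau}(\mathcal E+\psi_0)(\tau),\qquad m_1(s)=e^{r\tau}(\mathcal E-\psi_1)(\tau),\qquad B(s)=\frac b\kappa e^{(r+\nu/\gamma_1)\tau}.
$$
Then $h(s_-,\cdot)=0$, and
$$
\begin{cases}
h_s-h_{yy}\ge Be^{-y}&\text{where }h<m_0,\\
h_s-h_{yy}\le Be^{-y}&\text{where }h>m_1,\\
m_1\le h\le m_0.
\end{cases}\tag{3.1}
$$
By Assumption 2.1, $m_1(0)=0$ and $g:=m_1'(0)>0$. The free boundaries become $X_i(s)=(\chi_i(\tau)+\nu\tau)/\gamma_1$, and we put $X_1=+\infty$ for $s\le0$.

We call (3.1) with $m_1$ replaced by $-\infty$ the *one-obstacle problem*. The function $h$ solves it for $s\le0$.

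**Lemma 3.1.** *Solutions of either problem are uniquely determined by their initial data. If $\bar h$ solves the one-obstacle problem and equals $h$ at some time, then $\bar h\le h$ afterwards.*

*Proof.* Let $(h_1,h_2)$ be two solutions of the same problem with the same initial data, or the pair $(\bar h,h)$. On the open set $\{h_1>h_2\}$, the function $h_1$ lies above its lower obstacle and $h_2<m_0$. Hence $h_1-h_2$ is bounded and subcaloric there. By the maximum principle, the set is empty. ∎

Write
$$
G(s,y)=\frac{e^{-y^2/(4s)}}{\sqrt{4\pi s}},\qquad j_i(s,y)=m_i'(s)-B(s)e^{-y},\qquad P(s)=\int_{s_-}^sB(\sigma)e^{s-\sigma}\,d\sigma .
$$
Primes on $G$ denote derivatives in its second argument.

**Lemma 3.2.** *We have*
$$
h(s,y)=P(s)e^{-y}+\int_{s_-}^s\!\int_{\mathbb R}G(s-\sigma,y-z)\big(j_0\mathbf 1_{\{z<X_0\}}+j_1\mathbf 1_{\{z>X_1\}}\big)(\sigma,z)\,dz\,d\sigma. \tag{3.2}
$$
*Where the boundaries are finite, $j_0(s,X_0)<0<j_1(s,X_1)$, and for all $y\in\mathbb R$,*
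$$
\big|h_y(s,y)-j_i(s,X_i)(y-X_i)\mathbf 1_{\{(-1)^i(y-X_i)>0\}}\big|\le C|y-X_i|^2. \tag{3.3}
$$
*The constant is locally uniform in $s$ on the interval where $X_i$ is finite.*

*Proof.* On the $i$th contact set, $h_s-h_{yy}=m_i'=Be^{-y}+j_i$. All source terms are $O(1+e^{-y})$, so Duhamel's formula gives (3.2) and $h_y=O(1+e^{-y})$. Since $h_y=0$ to the left of $X_0$, the function $h_y(s,\cdot)$ is bounded, locally uniformly in $s$.

Between the boundaries, $w=-h_y$ is positive and satisfies $w_s-w_{yy}=Be^{-y}$. It vanishes on the smooth curves $X_i$. By Schauder theory, $h$ is smooth up to these curves, and Hopf's lemma gives $(-1)^ih_{yy}<0$ on $X_i$. Differentiating $h(s,X_i)=m_i$ gives $h_s=m_i'$ there, so the one-sided value of $h_{yy}$ is $j_i(s,X_i)$. This proves the sign conditions. Taylor's formula and the boundedness of $h_y$ give (3.3). ∎

## 4. The Double Obstacle Problem in Complex Time

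In this section, we restart the problem from $h(s_*,\cdot)$ and construct its free boundaries in a complex sector with vertex $s_*$. There are three cases.

- **(I)** $s_*\le0$, and we solve the one-obstacle problem. All objects with index $1$ are omitted.
- **(II)** $s_*>0$, the obstacle $m_1$ is analytic at $s_*$, and we solve (3.1).
- **(III)** $s_*=0$, the obstacle $m_1$ is analytic at $0$, and we solve (3.1).

Within this section, time is measured from $s_*$. For a boundary that is finite at the starting time, set
$$
\xi_i=X_i(0),\qquad q_i=j_i(0,\xi_i)\neq0,\qquad \ell_i(s)\equiv\xi_i.
$$
For the remaining boundary in case (III), set
$$
q_1=g,\qquad \ell_1(s)=\log\frac{P(0)}{gs},
$$
with the principal branch of the logarithm.

Given trial curves $Y_0,Y_1$, define $u=H+V_0+V_1$, where
$$
\begin{aligned}
H(s,y)&=\int_{\mathbb R}G(s,y-z)h(0,z)\,dz+e^{-y}\int_0^sB(\sigma)e^{s-\sigma}\,d\sigma,\\
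V_0(s,y)&=\int_0^s\!\int_0^\infty G\big(s-\sigma,\,y-Y_0(\sigma)+z\big)\,j_0\big(\sigma,Y_0(\sigma)-z\big)\,dz\,d\sigma,\\
V_1(s,y)&=\int_0^s\!\int_0^\infty G\big(s-\sigma,\,Y_1(\sigma)-y+z\big)\,j_1\big(\sigma,Y_1(\sigma)+z\big)\,dz\,d\sigma .
\end{aligned}
$$
We will solve the equations $F_i=0$, where $F_i=u_y(s,Y_i(s))$, except that in case (III)
$$
F_1=\Big(u_y-\frac{u-m_1}{2s}\Big)(s,Y_1(s)). \tag{4.1}
$$

### 4.1. Estimates for the boundary equations

Let
$$
\Sigma^*=\{s\ne0:|\arg s|<2\pi/5\},\qquad \Sigma_\rho=\{0<|s|<\rho,\ |\arg s|<\pi/3\}.
$$
Let $\mathcal P_M$ be the convex set of pairs $p=(p_0,p_1)$ of $M$-Lipschitz maps $[0,1]\to\mathbb C$ that vanish at $0$. We equip it with the maximum norm.

For $s\in\Sigma^*$ and $p\in\mathcal P_M$, define $F_i(s,p)$ by the formulas above, with
$$
Y_i(\lambda s)=\ell_i(\lambda s)+sp_i(\lambda),\qquad 0<\lambda\le1.
$$
The variable $\sigma$ runs along the segment $[0,s]$, and derivatives in $y$ fall on the kernels. For $0<\epsilon<1$, put
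$$
\omega_\epsilon(s)=\exp\Big(-\frac{1-\epsilon}{4}\,\log^2|s|\;\operatorname{Re}\frac1s\Big).
$$

**Lemma 4.1.** *There is a constant $C_0$ with the following property. For each $M\ge1$ there are $C_M,\rho_M>0$ such that, for $s\in\Sigma^*$ with $|s|<\rho_M$ and $p,\tilde p\in\mathcal P_M$,*
$$
|F_i(s,0)|\le C_0|s|, \tag{4.2}
$$
$$
\Big|F_i(s,p)-F_i(s,\tilde p)-\frac{q_i}{2}s\big(p_i(1)-\tilde p_i(1)\big)\Big|\le C_M|s|^{3/2}\|p-\tilde p\|. \tag{4.3}
$$
*In case (III), we also have, for every $\epsilon\in(0,1)$,*
$$
|\partial_yV_1(s,Y_0(s))|\le C_{M,\epsilon}\,\omega_\epsilon(s). \tag{4.4}
$$

*Proof.* For $\zeta\in\Sigma^*$, $x\in\mathbb C$ and $x_0\in\mathbb R$,
$$
\operatorname{Re}\frac{x^2}{\zeta}\ge\frac{x_0^2\cos(2\pi/5)-|x^2-x_0^2|}{|\zeta|}.
$$
Hence there are $c,c_0>0$ such that, for $k=0,1,2$,
$$
|\partial_x^kG(\zeta,x)|\le C|\zeta|^{-(k+1)/2}e^{-cx_0^2/|\zeta|}\quad\text{whenever }|x-x_0|\le c_0|x_0|+|\zeta|^{1/2}. \tag{4.5}
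$$
Below, $c$ may decrease from line to line. We write $\sigma=\lambda s$ and $\zeta=s-\sigma$. We take $\rho_M<M^{-2}$, so that $M|\zeta|\le|\zeta|^{1/2}$.

Each potential contributes to $F_i$ a term of the form $\int_0^sI(d,Y)\,d\sigma$. Here $Y$ is the position of a trial curve at time $\sigma$, and $d$ is a difference of two positions. Along the segment from $p$ to $\tilde p$, both move by at most $2|s|\|p-\tilde p\|$. The variation of such a term is therefore bounded by the right side of (4.3), provided that
$$
\int_0^s\sup_{p\in\mathcal P_M}\big(|\partial_dI|+|\partial_YI|\big)\,|d\sigma|\le C_M|s|^{1/2}. \tag{4.6}
$$

*Step 1: a finite boundary.* Consider the contribution of $H+V_0$ to $F_0$. Insert (3.3) into the formula for $H_y$, and estimate the remainder by (4.5). Since
$$
\int_0^\infty zG(s,z)\,dz=\sqrt{s/\pi},\qquad \int_0^\infty G(s,z)\,dz=\frac12,
$$
we obtain
$$
H_y(s,\xi_0)=q_0\sqrt{s/\pi}+O(|s|),\qquad H_{yy}(s,y)=\frac{q_0}2+O_M(|s|^{1/2})\quad\text{for }|y-\xi_0|\le M|s|. \tag{4.7}
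$$
The second formula gives the linear term in (4.3).

For $\partial_yV_0$, take $Y=Y_0(\sigma)$ and $d=Y_0(s)-Y_0(\sigma)$, so that $|d|\le M|\zeta|$. Integration by parts in $z$ gives
$$
I(d,Y)=-G(\zeta,d)j_0(\sigma,Y)+\int_0^\infty G(\zeta,d+z)\,\partial_yj_0(\sigma,Y-z)\,dz.
$$
At $p=0$, the integral of $I$ in $\sigma$ is $-q_0\sqrt{s/\pi}+O(|s|)$. This cancels the leading term in (4.7).

Moreover, $G'(\zeta,d)=-dG(\zeta,d)/(2\zeta)=O_M(|\zeta|^{-1/2})$. Together with (4.5), this yields
$$
|I|+|\partial_dI|+|\partial_YI|\le C_M|\zeta|^{-1/2},
$$
which proves (4.6).

The contribution of $H+V_1$ to $F_1$ in case (II) is handled by reflection in $y$. The square-root terms are then $-q_1\sqrt{s/\pi}$ and $q_1\sqrt{s/\pi}$, and $H_{yy}=q_1/2+O_M(|s|^{1/2})$.

*Step 2: the terms $H$ and $m_1$ in (4.1).* Put $L=\log(1/|s|)$, so that $Y_1(s)=L+O(1)$. By (3.2) and analytic continuation,
$$
H(s,y)=P(s)e^{-y}+\int_{s_-}^0\!\int_{-\infty}^{X_0(\sigma)}G(s-\sigma,y-z)j_0(\sigma,z)\,dz\,d\sigma. \tag{4.8}
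$$
In this integral, $z$ is bounded above, $|j_0|\le Ce^{-z}$, and $s-\sigma$ stays in a bounded part of $\Sigma^*$. Apply (4.5) with $x_0=L-z$. At $y=Y_1(s)$, the integral and its first two $y$-derivatives are $O(e^{-cL^2})$, which is smaller than every power of $|s|$.

The remaining contribution to $F_1$ is
$$
\frac{m_1(s)}{2s}-\Big(1+\frac1{2s}\Big)P(s)e^{-y},\qquad y=Y_1(s).
$$
Here $m_1(s)=gs+O(|s|^2)$ and $P(s)e^{-y}=gs(1+O(|s|))e^{-sp_1(1)}$. Thus the expression is $O(|s|)$ at $p=0$, and its $y$-derivative is $g/2+O_M(|s|)$.

*Step 3: the term $V_1$ in (4.1).* Now take $Y=Y_1(\sigma)$ and $d=Y_1(\sigma)-Y_1(s)$. Then
$$
I(d,Y)=-\int_0^\infty Q(d+z)j_1(\sigma,Y+z)\,dz,\qquad Q(x)=G'(\zeta,x)+\frac{G(\zeta,x)}{2s}=\frac12\Big(\frac1s-\frac x\zeta\Big)G(\zeta,x).
$$
Both $j_1$ and $\partial_yj_1$ are bounded on the path of integration. With $\Lambda=\log(1/\lambda)$, we have
$$
|d-\Lambda|\le M|\zeta|,\qquad \Lambda\ge1-\lambda=|\zeta|/|s|.
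$$
Hence (4.5), with $x_0=\Lambda+z$, gives
$$
|I|+|\partial_YI|\le C\big(|\zeta|^{-1/2}+|s|^{-1}\big)e^{-c|\zeta|/|s|^2}. \tag{4.9}
$$

Next, integration by parts gives $\partial_dI=Q(d)j_1(\sigma,Y)-\partial_YI$. The coefficient $1/(2s)$ in (4.1) produces a cancellation in $Q(d)$. Indeed, since $0\le\Lambda-(1-\lambda)\le\Lambda^2/2$,
$$
\Big|\frac d\zeta-\frac1s\Big|=\frac{|d-(1-\lambda)|}{|\zeta|}\le M+\frac{\Lambda^2}{2|\zeta|}.
$$
The Gaussian factor absorbs the last term, so
$$
|Q(d)|\le C_M|\zeta|^{-1/2}e^{-c|\zeta|/|s|^2}. \tag{4.10}
$$
The integrals of (4.9) and (4.10) in $|\zeta|$ are at most $C|s|$ and $C_M|s|$, respectively. This gives both (4.2) and (4.6) for this term.

*Step 4: the interaction terms.* It remains to estimate $V_1$ at $Y_0(s)$ and $V_0$ at $Y_1(s)$. In case (II), apply (4.5) with $x_0=\xi_1-\xi_0+z$. In case (III), apply it with $x_0=L+\Lambda+z$ and $x_0=L+z$, respectively. In each case $I$, $\partial_dI$ and $\partial_YI$ are $O(e^{-c/|s|})$. This completes the proof of (4.2) and (4.3).

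For $\partial_yV_1(s,Y_0(s))$ in case (III), the argument of the kernel is $x=x_0+O(1)$, with $x_0\ge L+z$. Therefore
$$
\operatorname{Re}\frac{x^2}\zeta=\big(1+O(1/L)\big)\,x_0^2\operatorname{Re}\frac1\zeta .
$$
The prefactor in $G'$ is at most $C(x_0^2/|\zeta|)^{3/2}$, and $\operatorname{Re}(1/\zeta)\ge\operatorname{Re}(1/s)$. For small $|s|$, depending on $\epsilon$, it follows that
$$
|G'(\zeta,x)|\le \exp\Big(-\frac{1-\epsilon}4(L+z)^2\operatorname{Re}\frac1s\Big).
$$
Integration proves (4.4) for these $s$. Enlarging the constant covers the others. ∎

### 4.2. Existence and identification of the boundaries

**Lemma 4.2.** *In each case there are $M,\rho>0$ such that the problem has a solution for $0\le s<\rho$ with free boundaries $Y_i=\ell_i+\eta_i$. The functions $\eta_i$ extend holomorphically to $\Sigma_\rho$, and satisfy*
$$
\eta_i(0+)=0,\qquad |\eta_i'|\le M,\qquad F_i=0\quad\text{in }\Sigma_\rho.
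$$
*In cases (I) and (II), the same $\rho$ works for all $s_*$ in a compact set of admissible starting times.*

*Proof. Step 1: the fixed point.* Put
$$
\Phi_i(s,p)=p_i(1)-\frac{2F_i(s,p)}{q_is}.
$$
By (4.2), $|\Phi(s,0)|\le C_1$, with $C_1$ independent of $M$. Choose $M=6C_1+7$. By (4.3), we can then choose $\rho$ so that $\Phi(s,\cdot)$ is $1/(2M)$-Lipschitz on $\mathcal P_M$ for all $s\in\Sigma^*$ with $|s|<2\rho$. In particular, $|\Phi|\le C_1+1$ there.

Let $\mathcal X$ be the set of pairs $\eta$ that are holomorphic in $\Sigma_\rho$, real on $(0,\rho)$, and satisfy $\eta(0+)=0$ and $|\eta_i'|\le M$. This set is complete in the supremum metric. Define
$$
p^s(\lambda)=\frac{\eta(\lambda s)}s,\qquad (\mathcal T\eta)(s)=s\,\Phi(s,p^s).
$$
Then $p^s\in\mathcal P_M$ and $|\partial_sp^s|\le2M/|s|$.

After the substitution $\sigma=\lambda s$, the integrands in Lemma 4.1 are holomorphic in $s$ and locally dominated by $C(1-\lambda)^{-1/2}$. Hence $\Phi(\cdot,p)$ and $\mathcal T\eta$ are holomorphic. Also, $\mathcal T\eta$ is real on $(0,\rho)$ and tends to zero at the vertex.

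For $s\in\Sigma_\rho$, the disc of radius $|s|/5$ about $s$ lies in $\Sigma^*$. Cauchy's estimate gives $|s\,\partial_s\Phi(s,p)|\le5(C_1+1)$ for fixed $p$. Consequently,
$$
|(\mathcal T\eta)'|\le(C_1+1)+5(C_1+1)+|s|\cdot\frac1{2M}\cdot\frac{2M}{|s|}=M.
$$
Thus $\mathcal T$ maps $\mathcal X$ into itself and contracts distances by the factor $1/(2M)$. Its fixed point satisfies $F_i=0$.

*Step 2: identification for real $s$.* After decreasing $\rho$, we have $Y_0<Y_1$ and $j_0(s,Y_0)<0<j_1(s,Y_1)$. Since each $j_i$ increases in $y$, these signs persist on $\{y<Y_0\}$ and $\{y>Y_1\}$, respectively. The functions $u$ and $u_y$ are continuous up to $s=0$ and are $O(1+e^{-y})$. In the strong sense,
$$
u_s-u_{yy}=Be^{-y}+j_0\mathbf 1_{\{y<Y_0\}}+j_1\mathbf 1_{\{y>Y_1\}},\qquad u(0,\cdot)=h(0,\cdot).
$$

In $\{y<Y_0\}$, the function $u_y$ is caloric with zero initial and lateral data. It therefore vanishes, and the equation gives $u=m_0$ there. In case (II), the same argument gives $u=m_1$ in $\{y>Y_1\}$.

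In case (III), $f=u-m_1$ is caloric in $\{y>Y_1\}$. In this region $e^{-y}\le Cs$. Also $|H|+|V_0|\le Ce^{-y}$, by (4.8) and the bound $|j_0|\le Ce^{-y}$ on the relevant sets. Since $V_1$ and $m_1$ are $O(s)$, we get $f=O(s)$. As $y\to\infty$, dominated convergence gives $V_1\to\int_0^sm_1'=m_1(s)$ uniformly in $s$, so $f\to0$.

Suppose that $f$ is positive somewhere in this region before a time $\rho'<\rho$. By the maximum principle, its maximum over $s\le\rho'$ is attained on $y=Y_1(s)$ with $s>0$. There $f_y\le0$, whereas (4.1) gives $f_y=f/(2s)>0$. The same argument applies to $-f$. Hence $u=m_1$ and $u_y=0$ on $\{y\ge Y_1\}$.

In the remaining region, $w=-u_y$ is bounded and satisfies $w_s-w_{yy}>0$. It has nonnegative initial data and zero lateral data, so $w>0$. Thus $u$ lies strictly between the obstacles there. It follows that $u$ solves the problem and has free boundaries $Y_i$.

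Finally, in cases (I) and (II), the constants depend only on:

- the constant in (3.3);
- bounds for $|\xi_i|$, $|q_i|^{\pm1}$ and $(\xi_1-\xi_0)^{-1}$;
- the radii and bounds of the holomorphic extensions of $B$ and the obstacles.

All of these are uniform on compact sets of admissible starting times. ∎

## 5. Free boundary analysis

We return to the time variable of Section 3, in which the critical time is $s=0$.

### 5.1. Analyticity away from the critical time

**Lemma 5.1.** *The restriction of $h$ to $s\le0$ extends to a solution $\bar h$ of the one-obstacle problem on $(s_-,\delta)$, for some $\delta>0$. Its free boundary $\bar X$ is analytic on $(s_-,\delta)$. Moreover, if $m_1$ is analytic at $s_0>0$, then $X_0$ and $X_1$ are analytic at $s_0$.*

*Proof.* Apply Lemma 4.2 at starting times $s_*<s_0$ close to $s_0$, using case (I) if $s_0\le0$ and case (II) if $s_0>0$. Since $\rho$ is uniform, we can arrange that $s_0\in s_*+\Sigma_\rho$. By Lemma 3.1, the constructed solution equals $h$ in case (II), and equals $h$ up to time $0$ in case (I). The choice $s_0=0$ provides the extension. ∎

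The next lemma shows that the condition on $m_1$ is necessary, even for the boundary at which the other cost is paid.

**Lemma 5.2.** *If $X_0$ is analytic at $s_0>0$, then $X_1$ and $m_1$ are analytic at $s_0$.*

*Proof.* Write $h-Pe^{-y}=f(s,y-X_0(s))$ between the boundaries. Then $f(s,x)$ satisfies
$$
f_{xx}=f_s-X_0'f_x,\qquad f(s,0)=\alpha_0:=m_0-Pe^{-X_0},\qquad f_x(s,0)=\alpha_1:=Pe^{-X_0}.
$$
The coefficient and the data are bounded and holomorphic in some disc $|s-s_0|<2\delta$. Let $J$ denote integration in $x$ from $0$, and set
$$
\mathcal K=J^2\partial_s-X_0'J,\qquad f_0=\alpha_0+(\alpha_1+X_0'\alpha_0)x.
$$
The Cauchy problem is equivalent to $f=f_0+\mathcal Kf$.

Each of the $2^n$ terms of $\mathcal K^nf_0$ contains $k\le n$ time derivatives and $n+k$ integrations. For $|s-s_0|<\delta$ and $|x|\le R$, Cauchy's estimates on $k$ nested discs bound such a term by
$$
C_R^{\,n+1}\frac{(k/\delta)^k}{(n+k)!}\le\frac{\widetilde C_R^{\,n+1}}{n!}.
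$$
Thus $\tilde f=\sum_n\mathcal K^nf_0$ is a holomorphic solution that is entire in $x$. Put $\tilde h=Pe^{-y}+\tilde f(s,y-X_0(s))$.

The difference $h-\tilde h$ is caloric between the boundaries and has zero Cauchy data on $X_0$. Its extension by zero to the left is caloric, hence analytic in $y$, and so it vanishes. By Lemma 3.2, we then have $\tilde h_y(s,X_1)=0$ and $\tilde h_{yy}(s,X_1)>0$. The analytic implicit function theorem shows that $X_1$ is analytic at $s_0$. The same follows for $m_1(s)=\tilde h(s,X_1(s))$. ∎

### 5.2. Estimates near the critical time

Define
$$
D=X_0-\bar X.
$$
This function is smooth near $0$ and vanishes for $s\le0$. We first bound it from below, without assuming that $m_1$ is analytic.

**Lemma 5.3.** *As $s\to0^+$,*
$$
D(s)\ge\exp\Big(-(1+o(1))\frac{\log^2s}{4s}\Big). \tag{5.1}
$$

*Proof.* By Lemma 3.1, $\bar h\le h\le m_0$, so $D\ge0$. The function $f=h-\bar h$ is nonnegative, and it is supercaloric in $\{y>X_0\}$. The maximum principle also gives $\bar h\le Pe^{-y}$. Hence, for small $\sigma>0$ and a fixed large $C$,
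$$
f(\sigma,z)\ge m_1(\sigma)-P(\sigma)e^{-z}\ge\frac{g\sigma}2\qquad\text{for }z\ge z_\sigma:=\log(1/\sigma)+C.
$$

Fix a small $s>0$, and put $L=\log(1/s)$ and $\sigma=s/L$. Let $N$ be a Lipschitz constant for $X_0$ near $0$. The line $l(s')=X_0(s)+N(s-s')$ satisfies $l\ge X_0$ on $[\sigma,s]$. The Dirichlet heat kernel of the region to the right of this line is
$$
G(s-\sigma,y-z)\Big(1-\exp\Big(-\frac{(y-l(s))(z-l(\sigma))}{s-\sigma}\Big)\Big).
$$

Take $y=X_0(s)+\delta$ with $0<\delta\le1$, and $z\in[z_\sigma,z_\sigma+1]$. The second factor is at least $\delta/2$, and $|y-z|=L+\log L+O(1)$. Comparison therefore gives
$$
f(s,X_0(s)+\delta)\ge\mu(s)\,\delta,\qquad \mu(s)=\exp\Big(-(1+o(1))\frac{L^2}{4s}\Big),
$$
where $\mu$ does not depend on $\delta$.

On the other hand, $\bar h$ is smooth up to its analytic free boundary, on which $\bar h=m_0$ and $\bar h_y=0$. Hence
$$
f(s,X_0(s)+\delta)\le(m_0-\bar h)(s,X_0(s)+\delta)\le C\,(D(s)+\delta)^2 .
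$$
Letting $\delta\to0$ shows that $D(s)>0$. Taking $\delta=D(s)$ then gives $D(s)\ge\mu(s)/(4C)$. ∎

**Lemma 5.4.** *If $m_1$ is analytic at $0$, then $D|_{s>0}$ extends holomorphically to some $\Sigma_\rho$, and*
$$
|D(s)|\le C_\epsilon\,\omega_\epsilon(s)\quad\text{in }\Sigma_\rho,\qquad\text{for every }\epsilon\in(0,1). \tag{5.2}
$$

*Proof.* Apply Lemma 4.2 with $s_*=0$ in cases (I) and (III). By uniqueness, the two curves with index $0$ extend $\bar X$ and $X_0$. The expressions for $F_0$ in these two cases differ only by $\partial_yV_1(s,Y_0(s))$.

Subtract the two equations $F_0=0$. Using the larger of the two values of $M$, apply (4.3) in case (I) and (4.4) in case (III). For small $\rho$, this gives
$$
|D(s)|\le\frac12\max_{0\le\lambda\le1}|D(\lambda s)|+C_\epsilon\,\omega_\epsilon(s).
$$
The function $\omega_\epsilon$ increases along each ray while $|s|<1$. Taking the maximum over the segment $[0,s]$ proves (5.2). ∎

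### 5.3. Optimal regularity of the free boundary

We now convert these estimates into bounds on derivatives. Taylor's formula and (5.1) alone would give a lower bound with constant $1$ in place of $\sqrt2$ below. The sharp constant requires the Laplace transform.

**Lemma 5.5.** *Let $0<\rho<1/3$, and let $D:[-\rho,\rho]\to[0,1]$ be any smooth function that vanishes for $s\le0$. Put $a_n=\mathcal G_n(D;[0,\rho])$.*

*(a) If $D|_{s>0}$ extends holomorphically to $\Sigma_{3\rho}$ and satisfies (5.2) there, then $\limsup a_n\le\sqrt2$.*

*(b) If $D$ satisfies (5.1) and $\limsup a_n\le\sqrt2$, then $a_n\to\sqrt2$. In particular, (5.1) alone implies $\limsup a_n\ge\sqrt2$.*

*Proof.* Write $M_n=\|D^{(n)}\|_{L^\infty([0,\rho])}$.

(a) For $0<s\le\rho$, use Cauchy's formula on the boundary of $\{|z|<2\rho,\ |\arg z|<\pi/4\}$. The arc contributes at most $C^{n+1}n!$. On the two rays, put $\varrho=|z|$. Then $|z-s|\ge\varrho/\sqrt2$, so the rays contribute at most
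$$
C_\epsilon\,n!\sup_{0<\varrho\le2\rho}\Big(\frac{\sqrt2}\varrho\Big)^{n+1}\exp\Big(-\frac{(1-\epsilon)\log^2\varrho}{4\sqrt2\,\varrho}\Big).
$$

For $\varrho\ge n^{-(1-\epsilon)}$, the expression under the supremum is at most $(\sqrt2\,n^{1-\epsilon})^{n+1}$. For smaller $\varrho$, we have $\log^2\varrho\ge(1-\epsilon)^2\log^2n$. Maximizing in $1/\varrho$ then bounds the expression by
$$
\Big(\frac{8(n+1)}{e(1-\epsilon)^3\log^2n}\Big)^{n+1}.
$$
This last bound dominates for large $n$. Stirling's formula gives $\limsup a_n^2\le2(1-\epsilon)^{-3}$, and we let $\epsilon\to0$.

(b) Suppose that $a_n\le A<\sqrt2$ for all $n$ in an infinite set $\mathcal N$. Define
$$
\widehat D(p)=\int_0^\rho e^{-ps}D(s)\,ds,\qquad \varphi_n(z)=\frac1n\log\Big|\widehat D\Big(n^{3/2}+\frac{n^2z}{\log^2n}\Big)\Big| .
$$
Since $|\widehat D|\le1$ in the right half-plane, we have $\varphi_n\le0$ there, and the Poisson inequality gives
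$$
\varphi_n(1)\le\frac1\pi\int_{\mathbb R}\frac{\varphi_n(iy)}{1+y^2}\,dy. \tag{5.3}
$$

All derivatives of $D$ vanish at $0$, and $\rho<1$. Hence $M_j\le M_k$ for $j\le k$. Integrating by parts $k$ times, we obtain
$$
|\widehat D(p)|\le M_k\big(|p|^{-k}+e^{-\rho\operatorname{Re}p}\big)\qquad(|p|\ge2,\ \operatorname{Re}p\ge0).
$$

Let $k=k(n)$ satisfy $k/n\to c>0$ and $\limsup a_k\le A'$, where $A'>0$. Then $M_k\le e^{Cn\log n}$, so the second term is negligible on the line $\operatorname{Re}p=n^{3/2}$. For $y\neq0$, Stirling's formula gives
$$
\limsup\varphi_n(iy)\le2c\log\frac{2cA'}{e\sqrt{|y|}}.
$$
First take $A'=\sqrt2$ and $2c=\sqrt{|y|/2}$. Then take $k=n\in\mathcal N$ and $A'=A$. Together, these choices yield
$$
\limsup_{n\in\mathcal N}\varphi_n(iy)\le\min\Big\{-\sqrt{|y|/2},\ \ 2\log\frac{2A}{e\sqrt{|y|}}\Big\}.
$$
Near $|y|=8$, the second entry is strictly smaller than the first. By (5.3) and Fatou's lemma,
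$$
\limsup_{n\in\mathcal N}\varphi_n(1)<-\frac1\pi\int_{\mathbb R}\frac{\sqrt{|y|/2}}{1+y^2}\,dy=-1. \tag{5.4}
$$

Now let $p_n=n^{3/2}+n^2/\log^2n$ and $s_n=(\log^2n)/(2n)$. Uniformly on $[s_n,(1+1/n)s_n]$, both $p_ns$ and $(\log^2s)/(4s)$ are asymptotic to $n/2$. Integrating (5.1) over this interval gives $\widehat D(p_n)\ge e^{-(1+o(1))n}$. Thus $\liminf\varphi_n(1)\ge-1$, which contradicts (5.4). ∎

**Theorem 5.6 (Analyticity).** *Under Assumptions 2.1 and 2.2, the boundary $\chi_0$ is analytic at $\tau\in(0,T)$ if and only if either $\tau<\tau_1$, or $\tau>\tau_1$ and $\psi_1$ is analytic at $\tau$. In the second case, $\chi_1$ is also analytic at $\tau$.*

*Proof.* Lemmas 5.1 and 5.2 cover every $\tau\ne\tau_1$. At the critical time, $\bar X$ is analytic, while $X_0-\bar X$ vanishes on the left and is positive on the right by Lemma 5.3. Hence $X_0$ is not analytic there. ∎

**Theorem 5.7 (Optimal growth of derivatives).** *Let Assumptions 2.1 and 2.2 hold, and let $I\subset(0,T)$ be a compact interval with $\tau_1$ in its interior. Then*
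$$
\limsup_{n\to\infty}\mathcal G_n(\chi_0;I)\ge\frac{|\theta|}{\gamma_1}.
$$
*In particular, $\chi_0$ belongs to no Gevrey class of order less than $2$ on $I$. If $\psi_1$ is also analytic on $(0,T)$, then*
$$
\lim_{n\to\infty}\mathcal G_n(\chi_0;I)=\frac{|\theta|}{\gamma_1},
$$
*and $\chi_0$ is Gevrey of order $2$ on $I$.*

*Proof.* Let $I'=\kappa(I-\tau_1)$, and choose $\rho$ small. On $[0,\rho]$ we have $X_0=\bar X+D$, with $\bar X$ analytic. Since $\mathcal G_n$ is subadditive,
$$
\mathcal G_n(X_0;[0,\rho])=\mathcal G_n(D;[0,\rho])+o(1).
$$
Lemmas 5.3 and 5.5(b) give $\limsup\mathcal G_n(X_0;I')\ge\sqrt2$.

If $\psi_1$ is analytic, Lemmas 5.3–5.5 give $\mathcal G_n(X_0;[0,\rho])\to\sqrt2$. On each of the compact sets $I'\cap\{s\le0\}$ and $I'\cap\{s\ge\rho\}$, the function $X_0$ is the restriction of an analytic function, by Lemma 5.1. Hence $\mathcal G_n(X_0;I')\to\sqrt2$.

Finally, $\chi_0^{(n)}=\gamma_1\kappa^nX_0^{(n)}$ for $n\ge2$, and $\sqrt{2\kappa}=|\theta|/\gamma_1$. ∎

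## 6. Optimal Switching Thresholds

We conclude by returning to calendar time. In [7], the agent leaves job $0$ when the dual process falls to $S_0(t)=e^{\chi_0(T-t)}$. The agent leaves job $1$ when it rises to $S_1(t)=e^{\chi_1(T-t)}$, which can happen only before $t_1=T-\tau_1$.

Between switches, optimal consumption is proportional to the dual process raised to the power $-1/\gamma_1$. Its volatility is therefore $|\theta|/\gamma_1$, the constant in Theorem 5.7. Let $K_1=r+\nu/\gamma_1-\kappa$ be the Merton constant.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds and that both costs are analytic on $(0,T)$.*

*(a) The threshold $S_1$ is analytic on $(0,t_1)$. As $\delta\to0^+$,*
$$
S_1(t_1-\delta)=\Big(\frac{A_1}{\delta}\Big)^{\gamma_1}\big(1+O(\delta)\big),\qquad A_1=\frac{b\int_0^{\tau_1}e^{-K_1\sigma}\,d\sigma}{a-\psi_1'(\tau_1)-r\psi_1(\tau_1)} .
$$

*(b) The threshold $S_0$ is analytic on $(0,T)\setminus\{t_1\}$. Its restriction to $[t_1,T)$ has an analytic continuation $\bar S_0$ across $t_1$, and as $\delta\to0^+$,*
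$$
S_0(t_1-\delta)-\bar S_0(t_1-\delta)=\exp\Big(-(1+o(1))\frac{\gamma_1^2\log^2\delta}{2\theta^2\delta}\Big).
$$

*(c) For every compact interval $I\subset(0,T)$ with $t_1$ in its interior, $\mathcal G_n(S_0;I)\to|\theta|/\gamma_1$.*

*Proof.* The statements about analyticity follow from Lemma 5.1. Case (III) of Lemma 4.2 gives $X_1(s)=\log(P(0)/(gs))+O(s)$. For $s=\kappa\delta$, a direct computation gives $P(0)/(gs)=e^{\nu\tau_1/\gamma_1}A_1/\delta$. This proves (a).

Put $\bar S_0=e^{\gamma_1\bar X-\nu\tau}$. Then $S_0-\bar S_0=\bar S_0(e^{\gamma_1D}-1)$. As a function of $s$, this difference vanishes for $s\le0$ and satisfies (5.1) and (5.2). This proves (b). The proof of Theorem 5.7, applied to this difference in place of $D$, proves (c). ∎

**Remark 6.1.** Any two positive constant costs with $\psi_1<a(1-e^{-rT})/r$ satisfy the hypotheses of Theorem 6.1. In that case the singular date is
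$$
t_1=T+\frac1r\log\Big(1-\frac{r\psi_1}{a}\Big).
$$
Thus no stronger regularity assumption on the costs can improve (1.1).
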